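# The Value of Randomization in Robust Densest Subgraph Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the robust densest subgraph problem of Miyauchi and Takeda, each edge weight lies in a known interval $[l_e,r_e]$, and a vertex subset is judged by the worst-case ratio of its density to the optimal density. Their negative results are stated for deterministic algorithms. We ask how much a *lottery*, i.e., a probability distribution over subsets, can gain. Let $\kappa=\max_e r_e/l_e$. We prove that the largest gap between the best lottery and the best subset is $\Theta((\kappa^2/\log\kappa)^{1/3})$, and $\Theta(n^{2/3})$ in terms of the number of vertices. For lotteries on $k\ge2$ subsets, the largest gap to the best lottery is $\Theta(1+\sqrt{\kappa/k})$. Finding the best lottery is NP-hard. Nevertheless, two runs of greedy peeling give a lottery whose robust ratio is at least that of the best subset divided by $O(\sqrt{\log\kappa/\log\log\kappa})$. This factor is optimal among algorithms that use only degrees and core numbers.

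## I. Introduction

Finding a dense part of a graph is a basic task in graph mining, used for example to detect protein complexes and communities. Its standard formulation is the *densest subgraph problem*. The input is a graph $G=(V,E)$ with $n$ vertices, $m$ edges and weights $w$. The goal is a subset $S$ maximizing $f_w(S)=w(S)/|S|$, where $w(S)$ is the total weight of the set $E(S)$ of edges inside $S$. We write $d(w)$ for the optimal value.

Measured weights are rarely exact. Miyauchi and Takeda [1] therefore assume only that $w\in W=\times_{e\in E}[l_e,r_e]$, and maximize the *robust ratio* $\min_{w\in W}f_w(S)/d(w)$. They show that a densest subgraph for the lower weights achieves $1/\kappa$, and that on some instances no deterministic algorithm beats $O(1/\kappa)$.

However, the true weights do not depend on an algorithm's coin flips. It is thus natural to draw $S$ from a lottery and measure its expected density. This does not help on the worst instances, but on other instances it helps greatly. We study how large the gain can be, how many subsets it requires, and how much of it can be obtained efficiently.

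### A. Our Contribution

Call the reciprocal of the robust ratio the *loss*. Let $R_k$ be the least loss of a lottery on at most $k$ subsets, and $R_\infty$ the least loss of any lottery. The optimum of the problem in [1] is then $1/R_1$.

Our main result determines the value of randomization for every support size, up to absolute constants (Theorems 4 and 5):
$$\sup\frac{R_1}{R_\infty}=\Theta\!\left(\frac{\kappa^{2/3}}{\log^{1/3}\kappa}\right),\qquad \sup\frac{R_k}{R_\infty}=\Theta\!\left(1+\sqrt{\frac{\kappa}{k}}\right)\quad(k\ge2).$$
The suprema range over all instances with $\max_e r_e/l_e\le\kappa$. A single fair coin flip already attains the first gap. About $\kappa$ subsets always suffice for a constant-factor approximation, however large the graph is. Over instances with at most $n$ vertices, the first gap is $\Theta(n^{2/3})$.

Computing an optimal lottery is NP-hard, even for $\kappa<20$ (Theorem 1). On the positive side, an $O(m+n\log n)$-time algorithm returns a lottery with loss
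$$O\!\left(\min\left\{R_1\sqrt{\log\kappa/\log\log\kappa},\ R_\infty^2,\ \kappa\right\}\right)$$
(Theorem 2). It matches the worst-case guarantee of [1] up to a constant, and on every instance it competes with the best subset. Its factors relative to $R_1$ and $R_\infty$ are both optimal among algorithms that see only degrees and core numbers (Theorem 3).

### B. Related Work

The closest work is by Kawase, Miyauchi, and Sumita [2], who introduced lotteries for dense subgraph discovery when the scenarios are listed explicitly. They compute an optimal lottery with an extension of Charikar's LP [3], and bound its support by $n-1$ and by the number of scenarios. We use their objective and their correspondence between lotteries and LP variables. The box $W$ has up to $2^m$ extreme scenarios, so their LP has exponential size here. Theorem 1 shows that the difficulty is inherent.

Mastin, Jaillet, and Chin [4] studied randomized *additive* regret for 0–1 linear problems. Under interval uncertainty, an optimal lottery is computable whenever the nominal problem is tractable, and it gains at most a factor of two. Both statements fail for the robust ratio of dense subgraphs. See also [5] for randomized robust optimization and [6] for guarantees with $k$ prepared solutions.

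Two of our tools are borrowed. Concave size functions for densest subgraphs were studied by Kawase and Miyauchi [7], and we use one as a rounding device. Lemma 4 is a variant of standard arguments relating cores to dense subgraphs [3], [8], [9].

### C. Paper Organization

Section II fixes notation. Section III defines the randomized problem and gives the hardness result and the algorithm. Section IV determines the gaps, and Section V concludes.

## II. Preliminaries

We assume that $E\ne\emptyset$ and that $l_e>0$ for all $e$. Write $l=(l_e)$, $r=(r_e)$ and $\lambda=d(l)$, and put $f_w(\emptyset)=0$. For $F\subseteq E$, the vector $w|_F$ equals $w$ on $F$ and zero elsewhere. To *raise* $F$ means to choose the vector in $W$ that equals $r$ on $F$ and $l$ elsewhere. In asymptotic bounds, $\kappa$ is read as $\max\{\kappa,16\}$.

The function $d$ is monotone and subadditive. For $w\in W$, it is attained by a subset of one connected component with at least two vertices. Averaging over subsets gives the following.

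**Fact 1.** If $2\le t\le|T|$, some $t$-element subset of $T$ has density at least $f_w(T)(t-1)/(|T|-1)$.

Let $\operatorname{out}(S)=d(r|_{E\setminus E(S)})$, the largest density that the edges missed by $S$ can reach. For $w\in W$ and nonempty $T$,
$$f_w(T)\le \operatorname{out}(S)+\frac{|S|}{|T|}f_w(S).\tag{1}$$

The *core* $C_w(\mu)$ is what remains after repeatedly deleting vertices of weighted degree at most $\mu$. The *core number* $c_w(v)$ is the least $\mu\ge0$ with $v\notin C_w(\mu)$. Greedy peeling, which repeatedly deletes a vertex of minimum weighted degree, computes all core numbers in $O(m+n\log n)$ time.

Our examples use *$(s,a,b)$-cliques*. These are complete components $K$ on $s\ge2$ vertices in which every interval is $[2a/(s-1),\,2b/(s-1)]$. Thus $f_l(K)=a$, $f_r(K)=b$, and $f_r(T)\le b|T|/s$ for $T\subseteq K$.

## III. Randomized Robust Densest Subgraph Problem

### A. Problem Definition

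For a lottery $p=(p_S)_{S\subseteq V}$, let
$$f_w(p)=\sum_Sp_Sf_w(S),\qquad R(p)=\max_{w\in W}\frac{d(w)}{f_w(p)}.$$

**Problem 1.** Given $G$ and $W$, find a lottery $p$ minimizing the loss $R(p)$.

We identify a subset with the lottery that always selects it. By (1),
$$R(S)\le \frac{|S|}{2}+\frac{\operatorname{out}(S)}{f_l(S)}.\tag{2}$$
In particular, $R_1\le R(V)\le n/2$. A densest subgraph for $l$ shows that $R_1\le d(r)/\lambda\le\kappa$, as in [1].

Following [2], associate with $p$ the numbers
$$x_e=\sum_{S\supseteq e}\frac{p_S}{|S|},\qquad y_v=\sum_{S\ni v}\frac{p_S}{|S|},$$
and write $y(T)=\sum_{v\in T}y_v$. Then $f_w(p)=\sum_ew_ex_e$, $x_{uv}\le\min\{y_u,y_v\}$, and $y(V)\le1$. If $w$ is obtained by raising $F$, then
$$f_w(p)\le\lambda+\sum_{e\in F}(r_e-l_e)x_e.\tag{3}$$
If moreover $F=E(T)$ and $r_e-l_e\le\beta$ on $F$, then $x_{uv}\le(y_u+y_v)/2$ gives
$$f_w(p)\le\lambda+\beta(|T|-1)\,y(T)/2.\tag{4}$$

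Randomization does not improve the worst case. On a perfect matching with intervals $[1,\kappa]$ and $n\ge2\kappa$, every lottery has an edge with $x_e\le1/n$. Raising that edge shows that $R_\infty\ge\kappa/2$. Randomization does not make the problem tractable either.

**Theorem 1.** *Computing $R_\infty$ and computing an optimal lottery are both NP-hard, even when $\kappa<20$.*

*Proof.* We reduce from 3-colorability [10] of a graph $\Gamma$ with $q\ge40$ vertices. Let $N=3q$. Take a complete graph on $V_1=V(\Gamma)\times\mathbb Z_3$. *Mark* the edge between $(u,a)$ and $(v,b)$ if $u\ne v$ and either $a\neq b$ or $uv\notin E(\Gamma)$. The marked $q$-cliques are exactly the proper 3-colorings. If there is one, its three cyclic shifts partition $V_1$.

Build a second component $V_2$ in the same way from the edgeless graph on $q$ vertices. Put
$$\beta=\frac{2N(N-1)}{(q-1)^2}\in(18,19),\qquad c=\frac{2N(1+\beta)}{\beta(2q-1)}\in(3,4).$$
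Marked edges get the interval $[1,1+\beta]$, and the other edges get $[1,1]$.

Let $p^\circ$ be uniform on $\{V_1,V_2\}$, and write $w_e=1+z_e$. For a set $T$ of size $t\ge1$ inside one component,
$$f_w(T)-cf_w(p^\circ)=\frac{t-1}{2}-\frac{c(N-1)}2+\Big(\frac1t-\frac{c}{2N}\Big)z(T)-\frac{c}{2N}\big(z(V)-z(T)\big).$$
If $1/t\le c/(2N)$, this is negative. Otherwise, since $z(T)\le\beta\binom t2$, it is at most
$$\frac{t-1}{2}\Big(1+\beta-\frac{\beta ct}{2N}\Big)-\frac{c(N-1)}2=-\frac{\beta c}{4N}(t-q)^2.$$
Hence $R(p^\circ)\le c$. Moreover, $f_w(T)=cf_w(p^\circ)$ exactly when $T$ is a marked $q$-clique and $w$ is obtained by raising $E(T)$.

Suppose that $V_i$ is partitioned into three marked $q$-cliques, and let $p$ be any lottery. One of these cliques, $T$, has $y(T)\le y(V_i)/3$. Raising $E(T)$ and applying (4) gives
$$f_w(p)\le (N-1)/2+\beta(q-1)y(V_i)/6.$$
At $y(V_i)=1/2$, the right side equals $f_w(p^\circ)=f_w(T)/c$. Therefore $R(p)\le c$ implies $y(V_i)\ge1/2$, and $R(p)<c$ implies $y(V_i)>1/2$.

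If $\Gamma$ is 3-colorable, this applies to both components. So $R_\infty=c$, and every optimal lottery has $y(V_2)=1/2$.

Otherwise, move a small amount of probability in $p^\circ$ from $V_1$ to $V_2$. By linearity, it suffices to check the finitely many inequalities $f_w(T)\le cf_w(p)$ in which $w$ is a vertex of $W$. The strict ones stay strict. The tight ones have $T\subseteq V_2$ and $f_w(V_2)>f_w(V_1)$, so they become strict. Thus $R_\infty<c$, and every optimal lottery has $y(V_2)>1/2$. ∎

### B. Structure of Robust Lotteries

The first lemma says that edges neglected by a good lottery cannot form small dense sets.

**Lemma 1.** *Let $p$ have loss $R$, let $0<\tau\le1/(4R)$, and suppose that $x_e\le\tau$ for all $e\in F$. Then every $T\subseteq V$ satisfies*
$$f_{r|_F}(T)\le2R\lambda\max\{1,\,6R\tau|T|\}.$$

*Proof.* Let $t=\lfloor1/(2R\tau)\rfloor\ge2$ and $\phi=f_{r|_F}(T)$. If $|T|\le t$, raise $F\cap E(T)$. By (3),
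$$\phi\le R(\lambda+\tau|T|\phi)\le R\lambda+\phi/2,$$
so $\phi\le2R\lambda$. For $|T|>t$, Fact 1 then gives $\phi\le2R\lambda|T|/(t-1)$. Finally, $t-1\ge(t+1)/3\ge1/(6R\tau)$. ∎

We next split the edges by scale. Fix a lottery $p$ with finite loss $R$, and order the vertices so that $y_{v_1}\ge\dots\ge y_{v_n}$. Let $P_j=\{v_i:i<2^{j+1}\}$. For $1\le j\le\log_2n$, put
$$E_j=E(P_j)\setminus E(P_{j-1}),\qquad a_j=2^jy_{v_{2^j}}.$$
The sets $E_j$ partition $E$, and $x_e\le a_j/2^j$ on $E_j$. The ordering gives $a_j\le1$. It also gives $a_j\le2\sum_{2^{j-1}\le i<2^j}y_{v_i}$, so $\sum_ja_j\le2$.

Given $\theta\in(0,1]$, call an index $j\geq 1$

- *initial* if $2^j<4R\theta$,
- *heavy* if it is not initial and $a_j>\theta$, and
- *light* otherwise.

Let $H=P_j$ for the largest initial $j$, or $H=\emptyset$ if there is none. Then $|H|<8R\theta$. The edge set is partitioned into $E(H)$, the union $E_{\rm heavy}$ of the heavy $E_j$, and the union $E_{\rm light}$ of the light $E_j$.

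**Lemma 2.** *We have $d(r|_{E_{\rm light}})\le(10+108R\theta)R\lambda$. In particular, every instance has a subset $H$ with*
$$|H|\le8R_\infty,\qquad \operatorname{out}(H)\le118R_\infty^2\lambda.\tag{5}$$

*Proof.* Fix $T$ with $|T|=s$. For a light $j$, apply Lemma 1 to the set $P_j$ with $F=E_j$ and $\tau=\theta/2^j\le1/(4R)$. It shows that $E_j$ has total $r$-weight at most $2^{j+2}R\lambda(1+12R\theta)$. So the light indices with $2^j\le s$ contribute at most $8sR\lambda(1+12R\theta)$ to the weight inside $T$.

If there are other light indices, let $j_0$ be the least of them. All their edges have $x_e\le\theta/2^{j_0}$, and $2^{j_0}>s$. By Lemma 1 applied to $T$, they contribute at most $2sR\lambda(1+6R\theta)$. Adding the two contributions proves the first claim.

For (5), take an optimal $p$ and $\theta=1$, so that no index is heavy. ∎

The last lemma bounds losses in our examples.

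**Lemma 3.** *Let $K$ be an $(s,a,b)$-clique. If $f_l(p)\ge\alpha>0$ and $x_e\ge\xi>0$ on $E(K)$, then $f_w(T)/f_w(p)\le\sqrt{b/(\alpha\xi s)}$ for all nonempty $T\subseteq K$ and all $w\in W$.*

*Proof.* The ratio is at most $b|T|/(\alpha s)$ and at most $1/(\xi|T|)$. Take the geometric mean. ∎

### C. Algorithm and Analysis

Write $C(\mu)=C_r(\mu)$. A lottery can give two tasks to different subsets. One subset secures density about $\lambda$ in every scenario, and a core of $r$ covers the scenarios with a much larger optimum. The right core depends on the unknown value $R_1$, so the algorithm randomizes over a sparse grid of thresholds.

> **Algorithm 1: Core lottery**
>
> 1. Compute all core numbers for $l$ and for $r$.
> 2. Let $\Lambda=\max_vc_l(v)$ and $S_0=\{v:c_l(v)=\Lambda\}$.
> 3. Let $\mu^\circ\ge0$ minimize $|C(\mu)|+\mu/\Lambda$, and let $U$ be the minimum.
> 4. Let $h\ge2$ be the least integer with $h^{h^2}\ge U$. Put $C_j=C(4h^j\Lambda)$ for $j=1,\dots,h^2$.
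> 5. Give probability $1/3$ to $S_0$, probability $1/3$ to $C(\mu^\circ)$, and probability $1/(3h^2)$ to each $C_j$.

In Step 3 it suffices to try zero and the core numbers. Each output subset is a suffix of one of the two peeling orders. The running time is therefore $O(m+n\log n)$.

**Lemma 4.**

1. *$\operatorname{out}(C(\mu))\le\mu$.*
2. *If $\mu>0$ and $\mu\ge4\operatorname{out}(S)$, then $|C(\mu)|\le2|S|$.*
3. *$\lambda\le\Lambda\le2f_l(S_0)$.*

*Proof.* Let $C=C(\mu)$. Charge each edge outside $E(C)$ to its first deleted endpoint. Every vertex is charged at most $\mu$, which proves 1. The edges of $E(C)$ that meet $C\setminus S$ weigh at least $\mu|C\setminus S|/2$ and at most $\operatorname{out}(S)|C|\le\mu|C|/4$. Hence $|C\setminus S|\le|C|/2$, which proves 2. Since $C_l(\Lambda)=\emptyset$, the same charging gives $\lambda\le\Lambda$. Every vertex of $S_0$ has $l$-degree at least $\Lambda$ within $S_0$, which proves 3. ∎

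**Theorem 2.** *The output $p$ of Algorithm 1 satisfies*
$$R(p)\le72hR_1\qquad\text{and}\qquad R(p)\le6U\le6\min\{\kappa,\,488R_\infty^2\}.$$
*Consequently, $R(p)/R_1=O(\sqrt{\log\kappa/\log\log\kappa})$ and $R(p)/R_\infty=O(\sqrt\kappa)$.*

*Proof.* Fix $w\in W$ and $T$ with $|T|\ge2$. The subset $S_0$ ensures that $f_w(p)\ge\Lambda/6$. By (1) and Lemma 4,
$$f_w(T)\le\mu^\circ+\tfrac12|C(\mu^\circ)|\cdot3f_w(p)\le6Uf_w(p).$$
Since $C(\kappa\Lambda)=\emptyset$, we have $U\le\kappa$. Taking $\mu=472R_\infty^2\Lambda$ and using (5) and Lemma 4 gives $U\le16R_\infty+472R_\infty^2$. This proves the second bound.

For the first bound, let $S$ be a subset with loss $Z=R_1$. Raising $E\setminus E(S)$ shows that $\operatorname{out}(S)\le Z\lambda$. If $Z\ge U$, we are done. If $|S|<4Z$, then $\mu=4Z\Lambda$ gives $U\le12Z$, and we are done again.

Otherwise, $1\le Z<h^{h^2}$, so some $j\in\{1,\dots,h^2\}$ satisfies $Z\le h^j\le hZ$. By Lemma 4, $|C_j|\le2|S|$ and $\operatorname{out}(C_j)\le4hZ\Lambda$.

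If $|T|\le h|S|/Z$, apply Lemma 1 to the lottery $S$, with $F=E$ and $\tau=1/|S|\le1/(4Z)$. It gives
$$f_w(T)\le12hZ\lambda\le72hZf_w(p).$$
If $|T|>h|S|/Z$, then (1) gives
$$f_w(T)\le4hZ\Lambda+\frac{2Z}{h}\cdot3h^2f_w(p)\le30hZf_w(p).$$

The consequences follow from the choice of $h$, from $U\le\kappa$, and from $U\le\sqrt{488\kappa}\,R_\infty$. ∎

Call an algorithm *core-based* if its lottery depends only on $V$, on $\kappa$, and on the weighted degrees and core numbers of the vertices under $l$ and $r$. Algorithm 1 is core-based, and both of its factors are optimal in this class.

**Theorem 3.** *For every core-based algorithm and for arbitrarily large $\kappa$, there is an instance on which its output satisfies $R(p)/R_1=\Omega(\sqrt{\log\kappa/\log\log\kappa})$, and one on which $R(p)/R_\infty=\Omega(\sqrt\kappa)$.*

*Proof.* In an $(s,1,b)$-clique, all degrees and core numbers are $2$ under $l$ and $2b$ under $r$, whatever $s$ is.

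For an integer $h\ge2$, put $J=h^2$ and $\kappa=h^{3J}$. For $j=1,\dots,J$, let $b_j=h^{2J+j}$, and take disjoint vertex sets $V_j$ of size $s_j=2^{J-j+1}\kappa$. In instance $I_j$, each $V_i$ with $i\ne j$ is an $(s_i,1,b_i)$-clique. The set $V_j$ is split into $b_j/J$ cliques with parameters $(s_jJ/b_j,1,b_j)$. The algorithm returns the same lottery $p$ on all these instances.

In $I_j$, the subset $S=V_j\cup\dots\cup V_J$ has $|S|\le2s_j$ and $f_l(S)=1$. For $T$ inside a component of $V_i$, the ratio $f_w(T)/f_w(S)$ is at most

- $b_i\le b_j/h$ if $i<j$;
- $\sqrt2\,b_j/h$ if $i=j$, by Lemma 3;
- $\sqrt{2b_j(2h)^{i-j}}\le\sqrt2\,b_j/h$ if $i>j$, by Lemma 3.

Thus $R_1\le\sqrt2\,b_j/h$ in $I_j$. Choose $j$ with $y(V_j)\le1/J$. In $I_j$, some component $T\subseteq V_j$ has $y(T)\le1/b_j$. Raising $E(T)$ gives $d(w)=b_j$ and, by (4), $f_w(p)\le2$. Hence $R(p)/R_1\ge h/(2\sqrt2)$, which is the first claim.

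For the second, let $\kappa\ge2$ be an integer. Split $2\kappa$ vertices into a $(2,1,\kappa)$-clique $T$ and a $(2\kappa-2,1,\kappa)$-clique. The output does not depend on the split, so we may choose $T$ with $y(T)\le1/\kappa$. Then $R(p)\ge\kappa/2$ by (4). The uniform lottery on the two cliques has loss at most $\sqrt{2\kappa}$ by Lemma 3. ∎

## IV. Randomized Robust Densest Subgraph Problem with Bounded Support

### A. Problem Definition

A lottery is easier to inspect when it involves few subsets. This suggests the following problem.

**Problem 2.** Given $G$, $W$ and $k\ge1$, find a lottery on at most $k$ subsets with minimum loss.

Its optimal value is $R_k$, and the case $k=1$ is the problem of [1]. We compare $R_k$ with $R_\infty$.

### B. Analysis for a Single Subset

**Theorem 4.** *The supremum of $R_1/R_\infty$ is $\Theta((\kappa^2/\log\kappa)^{1/3})$ over instances with $\max_e r_e/l_e\le\kappa$. It is $\Theta(n^{2/3})$ over instances with at most $n$ vertices.*

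The subset $H$ of (5) is small and misses nothing very dense, but its own guaranteed density may be poor. We shrink $H$ to obtain the bound in $\kappa$, and enlarge it to obtain the bound in $n$.

*Proof.* For the upper bounds, write $R=R_\infty$, $Z=R_1$ and $g=Z/R$.

*Upper bound in $\kappa$.* If $Z\le236R^2$, then $g^2\le236Z\le236\kappa$, which suffices. So assume that $Z>236R^2$. Since $d(r)\ge Z\lambda$, subadditivity and (5) give a set $A\subseteq H$ with $f_r(A)\ge Z\lambda/2$.

Put $\epsilon=Z/(2\kappa)\le1/2$, and let $B$ maximize $r(B)/|B|^\epsilon$ over the nonempty subsets of $H$. The maximum is at least $f_r(A)$, and $|B|\le8R$. Therefore
$$f_r(B)\ge Z\lambda R^{\epsilon-1}/16.$$
For $T\subseteq H$, the choice of $B$ gives
$$r(B\cup T)-r(B)\le r(B)\Big(\big(1+|T|/|B|\big)^\epsilon-1\Big)\le\epsilon f_r(B)|T|.$$
Hence $d(r|_{E(H)\setminus E(B)})\le\epsilon f_r(B)$, and so
$$\operatorname{out}(B)\le\epsilon f_r(B)+118R^2\lambda.$$
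Using $f_l(B)\ge f_r(B)/\kappa$ in (2), we obtain
$$Z\le R(B)\le4R+\frac Z2+\frac{1888\,\kappa R^{3-\epsilon}}{Z}.$$
Since $4R\le Z/4$, it follows that $Z^2\le c\kappa R^{3-\epsilon}$ with $c=7552$.

If $R\le\kappa^{1/4}$, then $g^2\le c\kappa R\le c\kappa^{5/4}$, which suffices. Otherwise,
$$g^3\le c\kappa ZR^{-\epsilon}=2c\kappa^2\epsilon R^{-\epsilon}\le\frac{2c\kappa^2}{\ln R}\le\frac{8c\kappa^2}{\ln\kappa}.$$

*Upper bound in $n$.* Let $A$ be a densest subgraph for $l$, and let $t=\lceil R\sqrt n\rceil+1$. If $|A|\le t$, then $S=H\cup A$ has $f_l(S)\ge\lambda/(5R)$. Otherwise, Fact 1 gives $A'\subseteq A$ of size $t$ with $f_l(A')\ge\lambda R/\sqrt n$, and $S=H\cup A'$ has $f_l(S)\ge\lambda R/(9\sqrt n)$.

In both cases $|S|=O(R\sqrt n)$ and $\operatorname{out}(S)\le\operatorname{out}(H)$. So (2) gives $Z=O(R\sqrt n+R^3)$. Together with $Z\le n/2$, this yields
$$g=O(\min\{\sqrt n+R^2,\ n/R\})=O(n^{2/3}).$$

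*Lower bound in $\kappa$.* For an integer $N\ge2$, put
$$L=\sum_{i=1}^N\frac1i,\qquad D=LN^3,\qquad\kappa=L^2N^3,\qquad M=\lceil LD^2\rceil+1.$$
The instance consists of an $(M,1,N^2)$-clique $K$ and a disjoint matching $e_0,\dots,e_N$. On the matching, set $r_{e_0}=D$, $r_{e_i}=N^3/i$ for $i\ge1$, and $l_{e_i}=r_{e_i}/\kappa$ for all $i$. The matching has total lower weight $2/L$, and $\lambda=1$.

Flip a fair coin between $K$ and the vertex set of the matching. Against a matching edge, this lottery loses a factor of at most $2(N+1)$. Against a subset of $K$, it loses at most $2N$ by Lemma 3. Hence $R_\infty\le3N$.

Now let $S$ be any nonempty subset. If $|S|\ge D$, raising $e_0$ gives $d(w)\ge D/2$ and $f_w(S)\le2$. Otherwise,
$$l(S)\le 2/L+D^2/(M-1)\le3/L,$$
and there are two cases.

- Suppose that $e_i\not\subseteq S$ for some $i\ge1$, and take the least such $i$. Then $|S|\ge i$. Raising $e_i$ gives $d(w)\ge N^3/(2i)$ and $f_w(S)\le3/(Li)$.
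- Otherwise, $|S|\ge2N$. Raising $E(K\setminus S)$ gives $d(w)\ge N^2/2$ and $f_w(S)\le3/(2LN)$.

In every case $R(S)\ge D/6$. Therefore
$$\frac{R_1}{R_\infty}\ge\frac{LN^2}{18}=\frac{(\kappa^2/L)^{1/3}}{18},$$
and $L=\Theta(\log\kappa)$.

*Lower bound in $n$.* For $N\ge2$, take an $(N^3,a,N^2)$-clique $K$ and a disjoint matching $e_0,\dots,e_N$ with all upper weights $N^3$. Set $l_{e_0}=2$. Choose $a$ and the remaining lower weights so small that the edges other than $e_0$ have total lower weight at most $1$. Then $\lambda=1$. As above, the uniform lottery on $e_0$, $K$ and the vertex set of the matching has loss at most $3(N+1)$.

Let $S$ be any subset.

- If $S$ misses a matching edge, raising that edge gives $R(S)\ge N^3/2$.
- If $|S|\ge N^3/3$, raising $e_0$ gives $R(S)\ge N^3/8$.
- Otherwise, $f_l(S)\le3/(2N)$, and raising $E(K\setminus S)$ gives $R(S)\ge N^3/3$.

Thus $R_1/R_\infty=\Omega(N^2)$ with $n=N^3+2N+2$.

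In both constructions, increasing $N$ by one changes the relevant parameter by a bounded factor. So the lower bounds hold for all large $\kappa$ and $n$. ∎

### C. Analysis for Several Subsets

With two or more subsets, one can be reserved for the lower weights. This changes the exponent of $\kappa$ from $2/3$ to $1/2$.

**Theorem 5.** *For every instance and every $k\ge2$,*
$$R_k\le68R_\infty+1728R_\infty^2/k.$$
*The supremum of $R_k/R_\infty$ over instances with $\max_er_e/l_e\le\kappa$ is $\Theta(1+\sqrt{\kappa/k})$, uniformly in $k\ge2$ and $\kappa\ge2$.*

*Proof.* Apply the decomposition of Section III-B to an optimal lottery $p$, with $R=R_\infty$ and $\theta=\min\{1,4/k\}$. If $k\le4$, no index is heavy. If $k>4$, fewer than $2/\theta=k/2\le k-2$ indices are heavy.

Define a lottery $q$ that gives probability $1/4$ to $H$ and probability $a_j/4$ to $P_j$ for each heavy $j$. It gives the remaining probability, at least $1/4$, to a densest subgraph for $l$. Then $q$ uses at most $k$ subsets. For every $w\in W$,
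$$f_w(q)\ge\max\Big\{\frac\lambda4,\ \frac{f_w(H)}4,\ \frac18\sum_{e\in E_{\rm heavy}}w_ex_e\Big\},$$
where $x$ belongs to $p$. The last term uses $|P_j|<2^{j+1}$ and $x_e\le a_j/2^j$ on $E_j$.

We bound the three classes of edges separately. First,
$$d(w|_{E(H)})\le w(H)/2\le4Rf_w(H)\le16Rf_w(q).$$
Second, apply the guarantee of $p$ to the vector that equals $w$ on $E_{\rm heavy}$ and $l$ elsewhere:
$$d(w|_{E_{\rm heavy}})\le R\Big(\lambda+\sum_{e\in E_{\rm heavy}}w_ex_e\Big)\le12Rf_w(q).$$
Third, by Lemma 2,
$$d(w|_{E_{\rm light}})\le(40R+432R^2\theta)f_w(q).$$
Adding these bounds proves the first claim. Since also $R_k\le\kappa$,
$$\frac{R_k}{R}\le\min\Big\{\frac\kappa R,\ 68+\frac{1728R}{k}\Big\}\le68+42\sqrt{\frac\kappa k}.$$

For the lower bound, take disjoint $(s_i,1,\kappa)$-cliques $K_i$ with $s_i=\lceil\kappa\rceil^{2i}$, for $i=1,\dots,k+1$. By Lemma 3, the uniform lottery on them has loss at most $\sqrt{\kappa(k+1)}$.

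Consider any lottery on at most $k$ subsets. The $k+1$ intervals $(s_i/\kappa,\kappa s_i)$ are disjoint, so one of them contains none of the sizes of these subsets. Raise the corresponding $E(K_i)$, so that $d(w)=\kappa$. Every subset $S$ satisfies
$$f_w(S)\le1+\min\{\kappa|S|/s_i,\ \kappa s_i/|S|\},$$
which is at most $2$ on the support of the lottery. Hence $R_k\ge\kappa/2$, and
$$R_k/R_\infty\ge\max\Big\{1,\ \tfrac12\sqrt{\kappa/(k+1)}\Big\}.\qquad∎$$

## V. Conclusion

We have determined, up to constant factors, how much randomization can improve the robust ratio of dense subgraphs, for every bound on the number of subsets. Optimal lotteries are NP-hard to find, but a lottery over cores loses only a sublogarithmic factor to the best subset on every instance. Theorem 3 concerns core-based algorithms only. It remains open whether some other polynomial-time algorithm finds a lottery with loss $O(R_1)$, or approximates Problem 1 within $o(\sqrt\kappa)$.
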